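# An Exact Threshold for Nonuniform Integral Input-to-State Stability under Frequent Linear Delayed Impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criteria for integral input-to-state stability (iISS) under frequent delay-dependent impulses are usually uniform over all impulse sequences with small gaps. We ask whether this uniformity is automatic, and what the threshold is without it. The continuous dynamics is a nonlinear time-delay system of linear growth. The impulses are linear, with one delay and a Schur stable delay-free part. We allow the overshoot to depend on the number $N$ of impulses in the first delay interval. Sufficiently frequent impulses then give iISS with a common exponential rate and gain if and only if a number $\varrho$, determined by the two jump matrices, is less than one.

When the delayed gain has rank one, $\varrho<1$ forces the overshoot to be $O(\sqrt N)$, and no smaller exponent works in all dimensions. For such gains, $\varrho>1$ yields an unbounded solution, along a periodic impulse pattern if the system is bilinear. Uniformity is not automatic: in dimension $n$, an arbitrarily small minimum dwell time can enlarge the admissible delayed gain by a factor of order $\sqrt n$. For rank-one gains with nilpotent delay-free part, $\varrho$ equals an $H^\infty$ norm up to a factor of order $\log n$, and this order is sharp.

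**Keywords:** Impulsive systems, delay-dependent impulses, integral input-to-state stability, dwell time, quadratic variation.

## 1. Introduction

An impulsive controller acts at isolated instants, and it usually acts on old data, because measurements take time to transmit and process. The resulting jumps depend on a past state and are called delay-dependent impulses. Their effect on time-delay systems has been studied with Lyapunov functions and functionals in [1–4].

Integral input-to-state stability bounds the state by a decaying function of the initial data plus the accumulated size of the input. It was introduced in [5] and extended to impulsive systems in [6]. Zhang [1] gave iISS criteria with delays in both the continuous dynamics and the impulses. Theorems 2 and 5 of [1] show that contracting impulses overcome unstable dynamics, uniformly over the class $\ell_{\sup}(\delta)$ of sequences with gaps at most $\delta$. Zhang and Braverman [3] obtained asymptotic stability under average dwell-time conditions. These criteria are only sufficient. Necessary and sufficient conditions exist for linear systems with delay-free impulses [7, 8], and iISS of hybrid systems with memory has a general characterization [9]. We know of no result that identifies the threshold studied here.

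The class $\ell_{\sup}(\delta)$ lets impulses cluster arbitrarily, although a real device has some minimum gap. This suggests a question about the definition used in [1]: *if every sequence in $\ell_{\sup}(\delta)$ gives iISS, is the system uniformly iISS over that class? If not, when does every sequence give iISS?* We consider the linear impulses of [1, Section 4] with a Schur stable delay-free part, and continuous dynamics of linear growth. We obtain the following.

- A number $\varrho$, independent of the continuous dynamics, decides whether frequent impulses give iISS with a common rate and gain. The supremum of the attainable rates is $d^{-1}\ln(1/\varrho)$, where $d$ is the impulse delay (Theorems 1 and 2).
- For a rank-one delayed gain, the overshoot is $O(\sqrt N)$ if $\varrho<1$, and some individual sequence is unstable if $\varrho>1$ (Theorems 1, 2 and 4).
- Uniformity can fail when $\varrho<1$, already in dimension five. In these examples no time-independent Lyapunov function satisfies the contraction inequality for the jumps used in [1–3] (Theorem 3 and Section 5).

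The key observation is that impulse times can skip or repeat delayed values but cannot reorder them. Such resampling never increases $p$-variation. We combine this with Young's inequality [10] and a duality argument that singles out $p=2$.

Two related phenomena are known. The number of impulses affects robustness of delay-free systems [11]. Varying the delays can destabilize a strongly stable difference equation; see [12] and its references. Our lower bound in Theorem 3 is close in spirit to the instability construction of Coron and Nguyen [13].

Section 2 sets up the problem and Section 3 proves the general results. Section 4 treats bilinear systems and estimates $\varrho$. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

We write $\mathbb N$ and $\mathbb Z^+$ for the positive and nonnegative integers, and $\|\cdot\|$ for the Euclidean and spectral norms. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The space $\mathcal{PC}$ of piecewise continuous, right-continuous functions $[-r,0]\to\mathbb R^n$ carries the supremum norm $\|\cdot\|_r$, and $x_t(s)=x(t+s)$.

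A *signal* is a sequence $y=(y_j)_{j\ge0}$ with $y_0=0$, extended by zero to negative indices. Its $\ell^p$ norm is $|y|_p$, and its $p$-variation is
$$[y]_p=\sup_{j_0<\dots<j_\nu}\Big(\sum_{i=1}^\nu\|y_{j_i}-y_{j_{i-1}}\|^p\Big)^{1/p}.$$
A *resampling* is a nondecreasing map $\pi:\mathbb Z^+\to\mathbb Z^+$ with $\pi(0)=0$. For a kernel $h=(h_i)_{i\ge0}$, put $(h*y)_j=\sum_{i=1}^jh_{j-i}y_i$. Then
$$|y|_\infty\le[y]_p\le2|y|_p,\qquad [y\circ\pi]_p\le[y]_p,\qquad [h*y]_p\le|h|_1[y]_p. \tag{1}$$

We use Young's inequality [10] in its discrete form. Let $p,q>1$ and $1/p+1/q>1$. For a real signal $y$ and a finitely supported real sequence $\mu$,
$$\Big|\sum_{a\ge1}\mu_ay_a\Big|\le C_{p,q}\,[y]_p\,\sup\Big(\sum_l|\mu(I_l)|^q\Big)^{1/q}. \tag{2}$$
Here $\mu(I)=\sum_{a\in I}\mu_a$, and the supremum is over families of disjoint integer intervals. Applied entrywise, (2) extends to matrices $\mu_a$ and vectors $y_a$, with a constant depending also on the dimension.

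### 2.2. Problem Formulation

Consider, with $0<d\le r$,
$$\begin{cases}\dot x(t)=f(t,x_t,w(t)),&t\ne t_k,\\ \Delta x(t)=Dx(t^-)+Ex(t-d)+Fw(t^-),&t=t_k,\ k\in\mathbb N,\\ x_0=\varphi\in\mathcal{PC}.\end{cases} \tag{3}$$
Here $\Delta x(t)=x(t)-x(t^-)$, the input $w$ is piecewise continuous, and $0=t_0<t_1<\cdots\to\infty$. The following assumptions hold throughout.

**(A1)** The matrix $J=I+D$ has spectral radius less than one, and $E\neq0$.

**(A2)** Solutions exist, are unique, are absolutely continuous between impulses, and continue as long as they stay bounded (see [14]). For some $L\ge0$ and $\chi\in\mathcal K_\infty$,
$$\|f(t,\phi,w)\|\le\big(L+\chi(\|w\|)\big)\|\phi\|_r+\chi(\|w\|).$$

The classes $\ell_{\sup}(\delta)$ and $\ell_{\inf}(\varepsilon)$ consist of the sequences with all gaps $t_k-t_{k-1}$ at most $\delta$ and at least $\varepsilon$, respectively. For a given sequence, let
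$$N=\#\{k\ge0:t_k<d\}.$$

**Definition 1** ([1]). System (3) is *uniformly iISS* over a class of sequences if there are $\alpha,\gamma\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ such that, for every sequence in the class, all solutions are global and satisfy
$$\alpha(\|x(t)\|)\le\beta(\|\varphi\|_r,t)+\int_0^t\gamma(\|w(s)\|)\,ds+\sum_{0<t_k\le t}\gamma(\|w(t_k^-)\|).$$

**Definition 2.** System (3) is *iISS with common rate* $\lambda>0$ over a class if there are $\gamma\in\mathcal K_\infty$ and a nondecreasing function $M$ such that, for every sequence in the class, all solutions are global and satisfy
$$\ln(1+\|x(t)\|)\le\ln\big(1+M(N)e^{-\lambda t}\|\varphi\|_r\big)+\int_0^t\gamma(\|w(s)\|)\,ds+\sum_{0<t_k\le t}\gamma(\|w(t_k^-)\|). \tag{4}$$

Estimate (4) gives iISS for each individual sequence. Since $N\le1+d/\varepsilon$ on $\ell_{\inf}(\varepsilon)$, it also gives uniform iISS as soon as any minimum dwell time is imposed.

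Let $m=\operatorname{rank}E$, and factor $E=UV$ with $V\in\mathbb R^{m\times n}$ of full row rank. Put
$$h_i=VJ^iU,\qquad \Gamma=\sum_{i\ge0}\|h_i\|,\qquad H_\pi y=h*(y\circ\pi).$$
The operator $H_\pi$ describes one passage through the delay: old values of $Vx$ are resampled by the impulse times and then filtered by the jumps. Note that
$$H_\pi(y\circ\sigma)=H_{\sigma\circ\pi}y. \tag{5}$$
Let $\mathcal S_k$ be the set of products of $k$ operators $H_\pi$, and let $\mathbf 1=(0,I,I,\dots)$ be the unit step.

**Definition 3.** We set
$$g_k=\sup_{S\in\mathcal S_k}|S\mathbf 1|_\infty,\qquad \varrho=\limsup_{k\to\infty}g_k^{1/k}.$$

Clearly $\varrho\le\Gamma$. The number $\varrho$ does not depend on the factorization, and replacing $E$ by $cE$ multiplies it by $|c|$. Resampling a signal $y$ by the map equal to $j$ on $\mathbb N$ gives $\mathbf 1y_j$. So for $m=1$, (5) yields $g_{k+l}\ge g_kg_l$, and therefore
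$$\varrho=\sup_{k\ge1}g_k^{1/k}\qquad(m=1). \tag{6}$$

## 3. Necessary and Sufficient Conditions for iISS

For $S\in\mathcal S_k$ and $j\in\mathbb N$, write $(Sy)_j=\sum_{a\ge1}\mu_ay_a$. We call $\mu$ a *row* of $S$. It is finitely supported, and $\sum_a\|\mu_a\|\le\Gamma^k$.

The first lemma is the duality behind the square root. A pattern that collects many oscillations into one value has a counterpart that splits one step into many oscillations, and the two can be composed.

**Lemma 1.** *Let $m=1$, $k\ge1$, and let $\mu$ be a row of $S\in\mathcal S_k$. If $\nu$ disjoint intervals $I_l$ satisfy $|\mu(I_l)|\ge t>0$, then $\nu t^2\le2g_{2k}$.*

*Proof.* For any $A$ such that $\mu$ is supported in $[1,A]$, put
$$z_c=\sum_{a\ge A+1-c}\mu_a,\qquad0\le c\le A.$$
We claim that $z$ agrees on $[0,A]$ with $(S'\mathbf 1)\circ\sigma$ for some $S'\in\mathcal S_k$ and some resampling $\sigma$.

For $k=0$, the row is a unit mass and $z$ is a shifted step. Suppose the claim holds for the row $\mu$ of $S$. The corresponding row of $y\mapsto S(h*y)$ is $\mu'_i=\sum_{l\ge0}h_l\mu_{i+l}$. It is supported in $[1,A]$, and its reversed tail sums are
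$$z'_c=\sum_{l<c}h_lz_{c-l}=(H_\sigma S'\mathbf 1)_c.$$
The row of $SH_\pi$ is $\mu''_b=\sum_{i:\pi(i)=b}\mu'_i$. If it is supported in $[1,A'']$, its reversed tail sums are $z''_c=z'_{\sigma'(c)}$ for $1\le c\le A''$, where
$$\sigma'(c)=\#\{1\le i\le A:\pi(i)\ge A''+1-c\}.$$
This is nondecreasing in $c$, which proves the claim by induction.

Order the intervals as $I_1<\dots<I_\nu$ and take $A$ beyond all of them. The numbers $\mu(I_l)$ are increments of $z$ over nonoverlapping intervals, in reverse order. Hence $u=S'\mathbf 1$ has indices $c_1\le c_1'\le\dots\le c_\nu\le c_\nu'$ with $|u_{c_l'}-u_{c_l}|\ge t$ for every $l$.

Define two resamplings $\sigma^\pm$ as follows. Both vanish before $I_1$. Both equal $c_l'$ after $I_l$ and before the next interval, if there is one. On $I_l$, one equals $c_l$ and the other equals $c_l'$, assigned so that the difference $u\circ\sigma^+-u\circ\sigma^-$ has the sign of $\mu(I_l)$. Then
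$$\big(S(u\circ\sigma^+)\big)_j-\big(S(u\circ\sigma^-)\big)_j\ge\nu t^2.$$
By (5), each term on the left is an entry of $S''\mathbf 1$ for some $S''\in\mathcal S_{2k}$. ∎

**Lemma 2.** *If $\varrho<1$, there are $p\in(1,2]$, $\vartheta<1$ and $C$ such that*
$$|Sy|_\infty\le C\vartheta^k[y]_p\qquad\text{for all }k\ge0,\ S\in\mathcal S_k\text{ and signals }y.$$
*If $m=1$, one can take $p=2$.*

*Proof.* The case $k=0$ is in (1). Choose $\varrho_1\in(\varrho,1)$, so that $g_k\le C\varrho_1^k$. Fix a row $\mu$ of $S\in\mathcal S_k$ and a family of disjoint intervals. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the numbers $\|\mu(I_l)\|$ in decreasing order. Their sum is at most $\Gamma^k$.

Every tail sum of $\mu$ is an entry of $S$ applied to a shifted step. By (5), its norm is at most $g_k$. Thus $\alpha_\nu\le2g_k$, and
$$\Big(\sum_\nu\alpha_\nu^q\Big)^{1/q}\le(2g_k)^{1-1/q}\Gamma^{k/q}.$$
Take $q>2$ so large that $\varrho_1^{1-1/q}\Gamma^{1/q}<1$, and apply (2) with $1<p<q/(q-1)$.

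If $m=1$, Lemma 1 gives $\alpha_\nu\le(2g_{2k}/\nu)^{1/2}$, while $\alpha_\nu\le\Gamma^k/\nu$. Choose $\theta\in(0,1)$ with $\varrho_1^\theta\Gamma^{1-\theta}<1$. Combining the two bounds gives
$$\alpha_\nu\le C\big(\varrho_1^\theta\Gamma^{1-\theta}\big)^k\,\nu^{-(1-\theta/2)}.$$
Since $1-\theta/2>1/2$, the last factor belongs to $\ell^q$ for some $q<2$. Apply (2) with $p=2$. ∎

**Theorem 1.** *Let $\lambda>0$ satisfy $e^{\lambda d}\varrho<1$. There are $\delta>0$, $M_0>0$ and $p\in(1,2]$ such that system (3) is iISS with common rate $\lambda$ over $\ell_{\sup}(\delta)$, with*
$$M(N)=M_0N^{1/p}.$$
*If $E$ has rank one, this holds with $M(N)=M_0\sqrt N$.*

*Proof.* Choose $\lambda'>\lambda$ with $e^{\lambda'd}\varrho<1$, and put $\xi(t)=e^{\lambda't}x(t)$. The jumps of $\xi$ have the form in (3), with $U'=e^{\lambda'd}U$ in place of $U$. Let $h'$ and $H'_\pi$ be the corresponding kernel and operators. Lemma 2 applies to them and supplies $p$. Below, $C$ is independent of $\delta$, the sequence, $\varphi$, $w$ and time.

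Fix $T$ in the interval of existence, and consider only indices with $t_k\le T$. Put
$$X(T)=\sup_{[-r,T]}\|\xi\|,\qquad c_k=\int_{t_k}^{\min\{t_{k+1},T\}}\|\dot\xi\|\,dt,\qquad b_k=e^{\lambda't_k}Fw(t_k^-).$$
With $u_k=V\xi(t_k-d)$, we have
$$\xi(t_k)=J\xi(t_{k-1})+U'u_k+a_k,\qquad\|a_k\|\le\|J\|c_{k-1}+\|b_k\|. \tag{7}$$

Let $y_0=0$ and $y_k=V\xi(t_k)$ for $k\ge1$. Let $\pi(k)$ be the largest $l\ge1$ with $t_l\le t_k-d$, or zero if there is none. Then $\pi$ is nondecreasing, $\pi(k)<k$ for $k\ge1$, and
$$u_k=y_{\pi(k)}+\psi_k+V\sigma(t_k-d).$$
Here $\sigma(t)=\xi(t)-\xi(t_l)$ on $[t_l,t_{l+1})$, and $\sigma(t)=0$ for $t<0$. For $k\geq1$, the signal $\psi_k$ equals $V\xi(t_k-d)$ if $t_k<d$, equals $V\xi(0)$ if $d\le t_k<t_1+d$, and vanishes afterwards.

The signal $\psi$ changes value at most $N+1$ times, so
$$[\psi]_p\le CN^{1/p}\|\varphi\|_r. \tag{8}$$
To estimate the $p$-variation of $\sigma$, fix a partition. The increments inside one impulse interval $[t_l,t_{l+1})$ have total norm at most $c_l$. An increment joining intervals $l$ and $l'$ has norm at most $c_l+c_{l'}$, and each interval is involved in at most two such increments. The $p$-variation is therefore at most $3|c|_p$.

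Solving (7) gives $y=H'_\pi y+v$, where
$$v_k=\sum_{i=1}^kh'_{k-i}\big(\psi_i+V\sigma(t_i-d)\big)+VJ^k\xi(0)+\sum_{i=1}^kVJ^{k-i}a_i\qquad(k\ge1).$$
By (1), (8) and $\sum_i\|J^i\|<\infty$,
$$[v]_p\le CR,\qquad R:=N^{1/p}\|\varphi\|_r+|c|_p+\sum_k\|b_k\|.$$
Since $\pi(k)<k$, we have $y=\sum_{l\ge0}(H'_\pi)^lv$, a finite sum at each index. Extend $\pi$ and $v$ as constants beyond the last index. Lemma 2 then gives $|y|_\infty\le CR$. Hence $|u|_\infty\le CR$, and (7) yields
$$X(T)\le CR. \tag{9}$$

We now account for the continuous dynamics. Put $G(t)=\chi(\|w(t)\|)(1+\|x_t\|_r)$. By (A2), $\|\dot\xi(t)\|\le CX(t)+e^{\lambda't}G(t)$. Hölder's inequality on each impulse interval gives
$$|c|_p\le C\delta^{1-1/p}\Big(\int_0^TX(t)^p\,dt\Big)^{1/p}+\int_0^Te^{\lambda't}G(t)\,dt.$$
Let $\kappa=\lambda'-\lambda$ and $Z(T)=\sup_{0\le t\le T}e^{-\kappa t}X(t)$. The $L^p$ norm above is at most $Ce^{\kappa T}Z(T)$. Multiplying (9) by $e^{-\kappa T}$ and taking the supremum over earlier times, we obtain
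$$Z(T)\le C\Big(N^{1/p}\|\varphi\|_r+\delta^{1-1/p}Z(T)+\int_0^Te^{\lambda t}G(t)\,dt+\sum_{0<t_k\le T}e^{\lambda t_k}\|w(t_k^-)\|\Big).$$
Since $p>1$, we can fix $\delta$ so that $C\delta^{1-1/p}\le1/2$ and absorb the second term.

Finally, let
$$W=\int_0^T\chi(\|w(t)\|)\,dt+\sum_{0<t_k\le T}\|w(t_k^-)\|.$$
Because $e^{\lambda t}\|x_t\|_r\le e^{\lambda'r}Z(t)$, Gronwall's inequality gives
$$\|x(T)\|\le e^{-\lambda T}Z(T)\le C\big(N^{1/p}e^{-\lambda T}\|\varphi\|_r+W\big)e^{CW}.$$
Solutions are therefore global. Adding one and taking logarithms, as in [5], yields (4) with $\gamma(s)=2C(\chi(s)+s)$. ∎

**Remark 1.** The number $N$ enters only through (8). Thus $N^{1/p}\|\varphi\|_r$ can be replaced by $\|\varphi\|_r$ plus the $p$-variation of $\varphi$, and the estimate is then uniform over all of $\ell_{\sup}(\delta)$. For rank-one gains this covers initial functions that are Hölder continuous of order $1/2$. If $\Gamma<1$, the same proof works with supremum norms in place of $p$-variations and $\ell^p$ norms. It then gives uniform iISS in the sense of Definition 1.

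We turn to necessity, and take $w=0$ for the rest of this section. There is a constant $K$, independent of the impulse sequence, such that
$$\sup_{[-r,t]}\|x\|\le Ke^{Kt}\|\varphi\|_r. \tag{10}$$
Indeed, $\sum_i\|J^i\|<\infty$ gives $\|x(t)\|\le C\|x_\tau\|_r+C\int_\tau^t\|x_s\|_r\,ds$ for $\tau\le t\le\tau+d$. Apply Gronwall's inequality on successive intervals of length $d$.

Let $B$ bound $\|x\|$ from time $-r$ to the end of the time range considered. A *frame* is a list $s_0<\dots<s_{\nu+1}$ such that $x$ is $LB$-Lipschitz on each $[s_j,s_{j+1})$. Its *word* is
$$y_j=V\big(x(s_j)-x(s_0)\big),\qquad0\le j\le\nu.$$
The next lemma realizes $H_\pi$ by a short burst of impulses.

**Lemma 3.** *Consider a frame with word $y$, with $s_0>-d$ and $s_{\nu+1}-s_0\le\eta<d$. Let $\pi$ be a resampling with $\pi(\nu')\le\nu$. Suppose the only impulses in $[s_0+d,s_{\nu+1}+d)$ are*

- *$P$ impulses in $(s_0+d,s_1+d)$, the last of which is $s_0'$;*
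- *subsequent impulses $s_1'<\dots<s_{\nu'}'$ with $s_j'-d\in(s_{\pi(j)},s_{\pi(j)+1})$.*

*With $s'_{\nu'+1}=s_{\nu+1}+d$, the $s_j'$ form a frame. Its word $y'$ satisfies*
$$\max_{j\le\nu'}\|y_j'-(H_\pi y)_j\|\le C(\|J^P\|+\eta)B,$$
*where $C$ depends only on $J,U,V,L$.*

*Proof.* The new list is a frame by (A2). Put $\bar x=(I-J)^{-1}Ex(s_0)$. At an impulse $t$ with $t-d\in(s_l,s_{l+1})$,
$$x(t)-\bar x=J\big(x(t^-)-\bar x\big)+Uy_l+O(\eta B).$$
Between consecutive impulses of the burst, $x$ changes by $O(\eta B)$. The first $P$ impulses have $y_l=y_0=0$. Since $\sum_i\|J^i\|<\infty$,
$$x(s_j')-\bar x=\sum_{i=1}^jJ^{j-i}Uy_{\pi(i)}+O\big((\|J^P\|+\eta)B\big),\qquad0\le j\le\nu'.$$
Subtract the equation for $j=0$ and multiply by $V$. ∎

Given $\delta>0$, fix an integer $n_0\ge2$ such that $\delta_0=d/n_0\le\delta$.

**Lemma 4.** *Let $S\in\mathcal S_k$ with $k\ge1$, and let $j\in\mathbb N$. Suppose $(S\mathbf 1)_i\ne0$ for some $i\le j$, and put $\Lambda=(S\mathbf 1)_j-(S\mathbf 1)_{j-1}$. For $\tau\ge0$, $P\in\mathbb N$ and $0<\eta<\delta_0/10$, put $\tau'=\tau+kd+2\eta$. There is a finite set in $(\tau,\tau']$, called a cycle, with the following properties.*

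*(a) It contains $\tau'$, and its gaps, starting from $\tau$, are at most $\delta$. It avoids $(\tau,\tau+3\eta]$ and $[\tau'-\eta,\tau')$, and has $n_0$ points in $(\tau,\tau+d-\eta]$. Changing $\tau$ translates it.*

*(b) Suppose $x$ is $LB$-Lipschitz on $[\tau-\eta,\tau)$, and the impulses in $(\tau,\tau'+\eta)$ are those of the cycle. Then, for some $s\in(\tau+kd-\eta,\tau')$,*
$$V\big(x(\tau')-x(s)\big)=(S\mathbf 1)_j\,V\Delta x(\tau)+e_1,\qquad V\Delta x(\tau')=\Lambda\,V\Delta x(\tau)+e_2, \tag{11}$$
*where $\|e_1\|,\|e_2\|\le C_k(\|J^P\|+\eta)B$.*

*Proof.* Write $S=H_{\pi_k}\cdots H_{\pi_1}$. Replacing $\pi_1$ by $\min\{\pi_1,1\}$ does not change $S\mathbf 1$. Set $\nu_k=j$ and $\nu_{l-1}=\pi_l(\nu_l)$. Every $\nu_l$ is positive, since otherwise $S\mathbf 1$ would vanish up to index $j$. In particular, $\nu_0=1$.

Start from the frame $(\tau-\eta,\tau,\tau+3\eta)$, whose word has $y_1=V\Delta x(\tau)+O(\eta B)$. Apply Lemma 3 successively with $\pi_l$ and $\nu'=\nu_l$. Inductively, the $l$th burst can be placed inside $(\tau+ld-\eta,\tau+ld+\eta)$, while its frame ends at $\tau+ld+3\eta$. Move the final impulse of the final burst to $\tau'$. This is allowed because $\pi_k(\nu_k)=\nu_{k-1}$.

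Add impulses at $\tau+(i+\frac12)\delta_0$ for $0\le i<kn_0$. They avoid all the frames, and (a) follows. Each $H_\pi$ amplifies errors by at most $\Gamma$. So the final word is $(S\mathbf 1)V\Delta x(\tau)$ up to the stated error. Its last entry and its last increment give (11). ∎

**Theorem 2.** *Let $\delta>0$.*

*(i) If system (3) is iISS with common rate $\lambda$ over $\ell_{\sup}(\delta)$, then $e^{\lambda d}\varrho\le1$.*

*(ii) If $E$ has rank one and $\varrho>1$, some sequence in $\ell_{\sup}(\delta)$ admits an unbounded solution with $w=0$.*

*Consequently, for $E$ of any rank, system (3) is iISS with a common rate over some class $\ell_{\sup}(\delta)$ if and only if $\varrho<1$.*

*Proof.* (i) Fix $S\in\mathcal S_k$ and $j$ with $(S\mathbf 1)_j\ne0$. Let $\varphi=0$ on $[-r,0)$ and $\varphi(0)=v$. Put $t_1=\tau=2\eta$, follow it by a cycle, and continue with gaps $\delta_0$. Then $N\le n_0+2$ and $V\Delta x(\tau)=V(J-I)v+O(\eta)$.

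By (10), $B$ can be chosen independently of $P$ and $\eta$. Apply (4) to the first equation in (11), and let $P\to\infty$ and $\eta\to0$. We obtain
$$\|(S\mathbf 1)_jV(J-I)v\|\le2\|V\|M(n_0+2)e^{-\lambda kd}\|v\|.$$
The matrix $V(J-I)$ is onto $\mathbb R^m$, so $g_k\le Ce^{-\lambda kd}$ with $C$ independent of $k$.

(ii) The $g_k$ are unbounded, so there are $S'$, $j'$ and $j$ with $|(S'\mathbf 1)_{j'}h_{j-1}|\ge3$. Let $S=H_\pi S'$, where $\pi=j'$ on $\mathbb N$. Then
$$\Lambda=(S\mathbf 1)_j-(S\mathbf 1)_{j-1}=(S'\mathbf 1)_{j'}h_{j-1},\qquad|\Lambda|\ge3. \tag{12}$$
Let $\varphi=0$ on $[-r,0)$ and $V\varphi(0)=1$. Starting at $\tau_0=0$, concatenate cycles with endpoints $\tau_1,\tau_2,\dots$ and decreasing values of $\eta$. By (10), we can choose $\eta$ and $P$ in each cycle so that $|e_2|\le1$. The resulting sequence belongs to $\ell_{\sup}(\delta)$, and
$$|V\Delta x(\tau_{l+1})|\ge3|V\Delta x(\tau_l)|-1.$$
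Hence $|V\Delta x(\tau_l)|\ge2^l$, and $x$ is unbounded.

The last assertion follows from (i) and Theorem 1. ∎

The next result shows that uniformity is governed by $\Gamma$ rather than $\varrho$.

**Theorem 3.** *Let $E$ have rank one, let $J$ be nilpotent, and suppose $\Gamma>1$. For every $\delta>0$ there is a constant $C$ with the following property. For each $k\in\mathbb N$, some sequence in $\ell_{\sup}(\delta)$ with $N\le C(2n)^k$ and some $\varphi$ with $\|\varphi\|_r\le4$ give, for $w=0$,*
$$\sup_{t\ge0}\|x(t)\|\ge\Gamma^k.$$
*Hence system (3) is not uniformly iISS over $\ell_{\sup}(\delta)$. If (4) holds over this class with $M(N)=M_0N^\kappa$, then $\kappa\ge\ln\Gamma/\ln(2n)$.*

*Proof.* We have $h_i=0$ for $i\ge n$. Suppose a word contains the subsequence $a,-a,a,\dots$ of length $2n\nu$, with $a>0$. By advancing at most two places each time, we can resample it into any prescribed list of $n\nu$ values $\pm a$.

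Divide this list into $\nu$ blocks of length $n$. In block $b$, give the $i$th entry the sign of $(-1)^{b-1}h_{n-i}$, choosing either sign if this is zero. Then $(H_\pi y)_{bn}=(-1)^{b-1}\Gamma a$. The new word has length $n\nu$ and contains an alternating subsequence of length $\nu$ and amplitude $\Gamma a$.

Choose a piecewise constant $\varphi$ with $\|\varphi\|_r\le4$ and a frame in $[-\eta,0]$ whose word alternates, with length $(2n)^k$ and amplitude $4\|V\|$. Apply Lemma 3 $k$ times with $P=n$, and add impulses at $(i+\frac12)\delta_0$ for $i\ge0$. Then
$$N\le1+n_0+n+n(2n)^{k-1}.$$
As $\eta\to0$, an entry of the final word tends to $4\|V\|\Gamma^k$. That entry is at most $2\|V\|\sup_{t\ge0}\|x(t)\|$, which proves the lower bound for small $\eta$. The other assertions follow by letting $k\to\infty$. ∎

**Remark 2.** Suppose a time-independent function $V_1$, bounded above and below by $\mathcal K_\infty$ functions of $\|x\|$, satisfies the jump inequality of [1, Theorem 2] with $\rho_1+\rho_2<1$. For $f=0$ and $w=0$, the supremum of $V_1$ over a delay window cannot increase. Solutions are then bounded uniformly over all impulse sequences. No such function exists under the hypotheses of Theorem 3, although Theorem 1 still applies if $\varrho<1$.

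## 4. iISS of a Class of Bilinear Systems

Consider the bilinear system of [1]:
$$\begin{cases}\dot x(t)=Ax(t)+\sum_iw_i(t)\big(A_ix(t)+B_ix(t-r)\big)+C_0w(t),&t\ne t_k,\\ \Delta x(t)=Dx(t^-)+Ex(t-d)+Fw(t^-),&t=t_k.\end{cases} \tag{13}$$
It satisfies (A2). We keep (A1), and assume throughout this section that $E$ has rank one. A sequence is *periodic* if its gaps repeat periodically.

**Theorem 4.** *The following hold for every matrix $A$.*

*(i) If $\varrho<1$, there is $\delta>0$ such that (13) is uniformly iISS over $\ell_{\sup}(\delta)\cap\ell_{\inf}(\varepsilon)$ for every $\varepsilon\in(0,\delta]$. The rate and gain do not depend on $\varepsilon$, and the overshoot is $O(\varepsilon^{-1/2})$.*

*(ii) If $\varrho>1$, every class $\ell_{\sup}(\delta)$ contains a periodic sequence for which (13) has an exponentially growing solution with $w=0$. Thus uniform iISS over $\ell_{\sup}(\delta)\cap\ell_{\inf}(\varepsilon)$ fails for all small $\varepsilon$.*

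*Proof.* Part (i) follows from Theorem 1 and $N\le1+d/\varepsilon$.

For (ii), take $S$ and $j$ as in (12). Repeat one cycle periodically, starting at $\tau=0$, and extend the pattern to negative times. Let $\mathcal X\subset\mathcal{PC}$ consist of the functions that solve $\dot x=Ax$ between points of the pattern, with arbitrary jumps at those points, including zero. This space is finite-dimensional and invariant under the period map $\mathcal M$.

By (10), $\|\mathcal M\|$ is bounded independently of $P$ and $\eta$. So is the rank of $\mathcal M$. Indeed, the solution for $t\ge0$ is determined by $\varphi(0)$ and the values $\varphi(t_i-d)$ with $0<t_i<d$. By Lemma 4(a), all but $n_0$ of these arguments lie in $(-\eta,0)$, where $\varphi$ is determined by $\varphi(0^-)$. The rank is therefore at most $n(n_0+2)$.

The functional $\omega(\varphi)=V(\varphi(0)-\varphi(0^-))$ has norm at least $\|V\|$ on $\mathcal X$. By (11),
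$$\|\omega\mathcal M-\Lambda\omega\|\le C(\|J^P\|+\eta).$$
Suppose all eigenvalues of $\mathcal M$ lie in the closed unit disc. Then $Q(\mathcal M)=0$ for a monic polynomial $Q$ of degree at most $n(n_0+2)+1$ with all roots in that disc. Writing $Q(s)=Q(\Lambda)+(s-\Lambda)\tilde Q(s)$ gives
$$Q(\Lambda)\,\omega=-(\omega\mathcal M-\Lambda\omega)\,\tilde Q(\mathcal M).$$
Here $|Q(\Lambda)|\ge1$ because $|\Lambda|\ge3$, and $\|\tilde Q(\mathcal M)\|$ is bounded independently of $P$ and $\eta$. This is impossible for large $P$ and small $\eta$. So $\mathcal M$ has an eigenvalue outside the closed unit disc. ∎

We next estimate $\varrho$ through the transfer function
$$\hat h(\zeta)=\sum_{i\ge0}h_i\zeta^i=V(I-\zeta J)^{-1}U,\qquad\|\hat h\|_\infty=\max_{|\zeta|=1}|\hat h(\zeta)|.$$

**Theorem 5.** *We have*
$$\max\Big\{\|\hat h\|_\infty,\ \sup_j|h_0+\dots+h_j|\Big\}\le\varrho\le\min\Big\{\Gamma,\ |\hat h(1)|+2\Big\|\frac{\hat h-\hat h(1)}{1-\zeta}\Big\|_\infty\Big\}. \tag{14}$$
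*If $J$ is nilpotent, then also*
$$\varrho\le\sqrt2\,\big(1+\lceil\log_2n\rceil\big)\|\hat h\|_\infty,\qquad\Gamma\le\sqrt n\,\varrho. \tag{15}$$

*Proof.* By (6), $\varrho\ge g_1\ge|h_0+\dots+h_j|$. If all $k$ resamplings are the identity, $S\mathbf 1$ has generating function $\hat h(\zeta)^k\zeta/(1-\zeta)$. For $|\zeta|<1$ its modulus is at most $g_k/(1-|\zeta|)$. Taking $k$th roots gives $|\hat h(\zeta)|\le\varrho$ for $0<|\zeta|<1$, and hence on the unit circle.

For the upper bounds, suppose $[h*y]_2\le b[y]_2$ for every signal $y$. Then (1) gives $g_k\le b^k$, so $\varrho\le b$.

Let $\tilde h$ have transfer function $(\hat h-\hat h(1))/(1-\zeta)$, and let $(\nabla y)_i=y_i-y_{i-1}$. Then
$$h*y=\hat h(1)y+\tilde h*\nabla y.$$
Since $|\nabla y|_2\le[y]_2$, Parseval's identity and (1) prove (14).

For (15), let $\mathcal A_j$ be the average over the last $2^j$ entries. We first show that
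$$[\mathcal A_jz]_2^2\le8\cdot2^{-j}|z|_2^2. \tag{16}$$
Fix a partition. For its intervals of length at least $2^j$, the averaging windows at right endpoints are disjoint, and so are those at left endpoints. By Cauchy–Schwarz, these intervals contribute at most $4\cdot2^{-j}|z|_2^2$. On a shorter interval $(s,t]$, the increment is $2^{-j}\sum_{s<i\le t}(z_i-z_{i-2^j})$. By Cauchy–Schwarz again, such intervals contribute at most $4\cdot2^{-j}|z|_2^2$. This proves (16).

Put $l=\lceil\log_2n\rceil$ and $(\nabla_jy)_i=y_i-y_{i-2^j}$. Telescoping gives
$$h*y=h*\mathcal A_ly+\frac12\sum_{j=0}^{l-1}\mathcal A_j(h*\nabla_jy).$$
Splitting into residue classes shows that $|\nabla_jy|_2^2\le2^j[y]_2^2$. By (16), each of the $l$ summands, including the factor $1/2$, has quadratic variation at most $\sqrt2\|\hat h\|_\infty[y]_2$.

The kernel of the first term has at most $2^{l+1}$ nonzero entries and $\ell^2$ norm at most $2^{-l/2}\|\hat h\|_\infty$. Its $\ell^1$ norm is thus at most $\sqrt2\|\hat h\|_\infty$. This proves the first inequality in (15). The second follows from $\Gamma\le\sqrt n\,|h|_2\le\sqrt n\,\|\hat h\|_\infty$ and (14). ∎

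**Remark 3.** If the $h_i$ have constant or alternating signs, (14) gives $\varrho=\Gamma$. In particular, the two thresholds coincide for scalar systems. Passing to differences, as in (14), is a familiar device for time-varying delays [15]. The dyadic argument for (15) is a discrete form of the comparison between quadratic variation and Besov norms [16].

## 5. Illustrative Examples

In each example $J$ is the shift, with $Je_i=e_{i+1}$ and $Je_n=0$. We take $U=e_1$ and $V=(h_0,\dots,h_{n-1})$, which realizes any kernel of length $n$. The delay is arbitrary.

The Rudin–Shapiro polynomials [17] are defined by $R_0=Q_0=1$ and
$$R_{s+1}=R_s+\zeta^{2^s}Q_s,\qquad Q_{s+1}=R_s-\zeta^{2^s}Q_s.$$
By the parallelogram law, $|R_s|^2+|Q_s|^2=2^{s+1}$ on the unit circle.

**Example 1** (uniformity is not automatic). Let $n=5$ and
$$\hat h=0.17(1-\zeta)Q_2,\qquad\text{that is,}\qquad V=0.17\,(1,0,-2,2,-1).$$
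Then $\Gamma=1.02$, while (14) gives $\varrho\le0.34\sqrt8<0.97$.

For every $f$ satisfying (A2), there is $\delta>0$ such that each sequence in $\ell_{\sup}(\delta)$ gives iISS, with a common rate and gain. Nevertheless, by Theorem 3, the system is not uniformly iISS over $\ell_{\sup}(\delta)$ for any $f$ satisfying (A2) or any $\delta>0$.

**Example 2** (both square roots are sharp). For $s\ge2$, let $n=2^s+1$ and
$$\hat h=2^{-(s+5)/2}(1-\zeta)R_s.$$
By (14), $\varrho\le1/2$. The coefficient list of $R_s$ consists of $2^{s-2}$ blocks equal to $\pm(1,1,1,-1)$ or $\pm(1,1,-1,1)$. Each block contains a sign change, so $\Gamma\ge2^{(s-7)/2}$.

It follows that $\liminf_{s\to\infty}\ln\Gamma/\ln(2n)\ge1/2$. By Theorem 3, the exponent $1/2$ in Theorem 1 cannot be replaced by a smaller one valid in all dimensions.

Now replace $E$ by $cE$. Uniform iISS over $\ell_{\sup}(\delta)$ fails for every $\delta$ when $|c|>1/\Gamma$. With any positive minimum dwell time, it holds for a suitable $\delta$ whenever $|c|<1/\varrho$. The ratio $\Gamma/\varrho$ has order $\sqrt n$, the largest order permitted by (15).

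**Example 3** (the logarithm is sharp). Let $n=2l+1$, $h_l=0$, and $h_i=c/(i-l)$ for the other indices $0\le i\le2l$. Then
$$|\hat h(e^{\mathrm i\theta})|=2c\,\Big|\sum_{j=1}^l\frac{\sin j\theta}{j}\Big|.$$
These sine sums are bounded independently of $l$ and $\theta$ [18]. Thus one fixed $c>0$ gives $\|\hat h\|_\infty\le1/2$ for all $l$. On the other hand, (14) gives
$$\varrho\ge|h_0+\dots+h_{l-1}|\ge c\ln(l+1).$$
The factor $\log n$ in (15) is therefore of the right order.

For $f=0$, $w=0$ and equally spaced impulses, the resampling is a shift, so $H_\pi$ has $\ell^2$ gain at most $1/2$. All solutions then tend to zero, whatever the spacing. For large $l$, Theorem 4 nevertheless gives unstable periodic patterns with arbitrarily small gaps.

## 6. Conclusions

For linear impulses with one delay and a Schur stable delay-free part, and continuous dynamics of linear growth, $\varrho<1$ characterizes iISS with a common rate under frequent impulses. This condition is strictly weaker than uniform iISS. For rank-one gains, the loss of uniformity is at most $\sqrt N$, and $\varrho>1$ rules out iISS for some individual sequence.

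Three questions remain open here. We have bounds for $\varrho$ but no closed formula. At $\varrho=1$ a common exponential rate is impossible, but we have not decided whether every individual sequence can still give iISS. For gains of higher rank, we do not know whether the exponent $1/2$ or the conclusion of Theorem 2(ii) persists.
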